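# Near-Parametric Estimation of Piecewise Analytic Densities and Poisson Intensities in Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Willett and Nowak showed that a fast tree-pruning estimator recovers piecewise analytic densities on an interval at nearly the parametric rate. For images, their guarantee stops at $n^{-2/3}$, however smooth the edges are. This paper establishes the univariate phenomenon in every dimension. A single estimator, computed in $O(n)$ operations, has squared $L_2$ risk at most $C(\log n)^C/n$ for every piecewise analytic density on the cube, where $C$ depends on the density. The edges may cross, touch to any order, or have arbitrary analytic singularities, and the contrast across them may vanish. The bound also holds for Poisson intensities, and in squared Hellinger distance for densities bounded below. The main tool is a volume inequality which allows an edge to be located where it is regular and then continued into its singular points at a polylogarithmic cost. The same estimator attains the rate $n^{-1+o(1)}$ on a larger class that includes square-root edges and narrowing ridges.**

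Keywords: edges, nonparametric estimation, piecewise polynomial approximation, platelets, subanalytic sets

## I. Piecewise Analytic Densities and Intensities

The free-degree estimator of Willett and Nowak [1] is fast, locates discontinuities, and exploits unlimited smoothness. In particular, its squared Hellinger risk is $O(\log^3 n/n)$ for piecewise analytic densities on $[0,1]$ that are bounded away from zero. These properties separate in higher dimensions. The multivariate free-degree result in [1] assumes that there are no edges, while the platelet result allows edges but stops at smoothness two. The authors identify the rich structure of multivariate singularities, such as ridges and sheets, as a complication.

This paper makes two contributions. The first is a linear-time estimator with a near-parametric rate for all piecewise analytic densities, in any fixed dimension and with no condition on how the edges meet. The second is an almost parametric rate, at the same cost, when the pieces themselves have algebraic singularities.

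### A. Problem Formulation

Fix $d\ge2$. We observe $n$ independent points with a density $f^*$ on $\mathbb R^d$ that vanishes outside $[0,1]^d$.

**Definition 1** *The density $f^*$ is* piecewise analytic *if every point of $\mathbb R^d$ has a connected neighborhood $O$, with real analytic functions $A\not\equiv0$ and $b_1,\dots,b_s$ on $O$, such that $f^*$ coincides with one of the $b_\sigma$ on each connected component of $\{A\ne0\}$.*

An *operation* is an arithmetic operation or comparison on real numbers, or the drawing of a uniform random number. Real roots of a univariate polynomial may be extracted at a cost polynomial in its degree. The letters $C,c$ denote positive constants that may depend on $f^*$ but not on $n$, and $\mathrm{plog}(n)$ denotes a quantity bounded by $C(\log n)^C$. In proofs, $n$ is sufficiently large.

### B. Relation to Multiscale and Piecewise Polynomial Estimators

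Without a limit on computation, a near-parametric rate follows from complexity regularization [2], applied to pieces and edges of degree $O(\log n)$. That approach searches $\exp(O(\log^{d+1}n))$ candidates. The problem addressed here is therefore computational.

The minimax theory for edges of finite smoothness is developed in [3]. Wedgelets [4] and platelets [1] handle edge smoothness up to two. Surflets [5] and bandlets [6] handle higher orders, but exhaustive search of these dictionaries has a cost exponent that grows with the order. Coarse-to-fine search [7] speeds up the second-order case. Neural network estimators have been analyzed for piecewise smooth functions [8] and for decision regions definable in o-minimal structures [9]. Those analyses concern empirical risk minimizers and give no bound on training time. Near-linear time algorithms are known for univariate piecewise polynomials [10], [11] and for multivariate histograms on axis-parallel boxes [12]. We know of no earlier polynomial-time estimator with risk $n^{-1+o(1)}$ throughout the class in Definition 1, even for $d=2$.

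### C. Estimation by Continuing Edges

There are two obstacles. First, an analytic region can have a horn such as $\{0<x<1,\ |y-h(\sqrt x)|<x^{100}\}$. A tip of area $\epsilon$ has length about $\epsilon^{1/101}$, and its few excess observations are hidden among background points. Second, estimating the equation of an edge is not enough. Adding $\epsilon$ to $y^2-x^{201}$ changes the area of its negative set by more than $\sqrt\epsilon$.

The method below first obtains crude equations by analytic extrapolation, in the spirit of [13]. Away from the singular points, these equations provide a linear model for each edge. The edge is then trapped in successively thinner windows, using localization as in [7], [14] and a leverage argument as in [15]. Finally, the windows are prolonged along *all* short polynomial arcs. The prolonged windows contain every hidden tip, yet their weighted volume grows only by a polylogarithmic factor. The proof of this last fact adapts the Jacobian argument of Katz and Rogers [16] from the theory of Kakeya sets.

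## II. Estimation in Several Dimensions

The procedure in this section uses a finite description of the layout of $f^*$, called a template, which does not depend on $n$. Section V removes the need to know it.

### A. Local Structure and Templates

Replace each observation, with probability $1/2$, by a uniform point of $[-1,2]^d$. This gives a sample from $f=(f^*+3^{-d})/2$, which is bounded below on that cube. From now on $b_\sigma$ denotes a piece of $f$, and $b^*_\sigma=2b_\sigma-3^{-d}$.

By the Weierstrass preparation theorem, every point of $[0,1]^d$ admits rational affine coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, called a *frame*, with the following properties.

- The point lies in the unit box $(-1,1)^d$ of the frame. The box $(-5,5)^d$ lies in $O$ and in the support of $f$.
- In the larger box, $A$ has the same zeros as a real monic polynomial $a_0$ in $y$ whose discriminant $\Delta(x)$ is not identically zero.
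- The coefficients of $a_0$ and the $b_\sigma$ are bounded and holomorphic on the complex polydisc of radius $5$. Over that polydisc, all roots of $a_0$ satisfy $|y|<1/2$.

Finitely many unit boxes cover $[0,1]^d$. We work in one frame and keep only the distinct $b_\sigma$ that occur in its larger box.

The polynomial $a_0$ is a product of monic irreducible factors $a_i$ with holomorphic coefficients. Each complex manifold $V_i=\{a_i=0,\ \Delta\ne0\}$ is connected [19]. Call $a_i$ *visible* if $f$ is given by different pieces on the two sides of some real point of $V_i$. A visible factor shares that point with its conjugate, and so is real. Let $a$ be the product of the visible factors.

On each component of $\{a\ne0\}$, the density $f$ equals a single $b_\sigma$ almost everywhere. Indeed, the index $\sigma$ is locally constant there outside $\{a_0=\Delta=0\}$, and a subanalytic set of dimension at most $d-2$ does not disconnect a domain.

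For a visible $a_i$ and $\sigma\ne\sigma'$, let $m=m(i,\sigma,\sigma')$ be the least integer for which

$$\kappa=\partial_y^m(b_{\sigma'}-b_\sigma)/m!$$

does not vanish identically on $V_i$. Thus $m=0$ describes a jump and $m=1$ a kink. The *interface* $\Gamma_{i\sigma\sigma'}$ consists of the points of the unit box at which $a_i=0$, $\kappa\,\partial_ya\ne0$, and $f$ equals $b_\sigma$ just below and $b_{\sigma'}$ just above. Let $S$ be the union of all the real sets $\{a_i=\kappa\,\partial_ya=0\}$. Since each $V_i$ is connected, $\dim S\le d-2$.

A *template* lists the frames and the following data.

1. For each $\sigma$, a closed rational box near which $f=b_\sigma$.
2. For each visible $a_i$, its degree, a pair $\sigma\ne\sigma'$, and a closed rational box on which $\Delta\neq0$. Near this box, $\{a_0=0\}$ is the graph of a root $h$ of $a_i$ running strictly between the bottom and top faces. The graph has $b_\sigma$ below it and $b_{\sigma'}$ above it, and $|b_{\sigma'}-b_\sigma|\ge c|y-h(x)|^m$.
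3. An integer $K$ that bounds all the orders $m$. It also bounds $|b_\sigma|$, $|b_\sigma^*|$ and the coefficients of the $a_i$ on the polydisc.
4. A small rational $\delta>0$ and a large integer $k$.

The boxes in item 2 exist because $\kappa$ cannot vanish on an open part of the real points of $V_i$. A template is *correct* if items 1–3 hold, $\delta$ is sufficiently small, and $k$ is sufficiently large given $\delta$. Every piecewise analytic density has a correct template.

### B. The Estimator

Put $D=\lceil\log^2n\rceil$. Steps 1, 2 and 4 use disjoint thirds of the sample. Steps 1–3 are carried out in each frame.

**Step 1: crude equations.** Form a histogram $\widetilde f$ with bins of side $n^{-1/(2d+2)}$, and use grids of the same mesh. Call a polynomial *admissible* if it has degree at most $D$ and its coefficients satisfy $|c_\alpha|\le K5^{-|\alpha|}$. Choose an admissible $\widehat b_\sigma$ minimizing the largest discrepancy from $\widetilde f$ on the grid in its box.

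In the box for $a_i$, label a grid point "below" if $\widetilde f$ is closer there to $\widehat b_\sigma$ than to $\widehat b_{\sigma'}$. On each vertical grid line, let $\widetilde h(x)$ be the height of the bottom face plus the mesh times the number of such labels. Among monic polynomials in $y$ of the prescribed degree with admissible coefficients, choose $P_i$ minimizing $\max_x|P_i(x,\widetilde h(x))|$. These convex problems are solved to accuracy $1/n$. Set $P=\prod_iP_i$.

**Step 2: thin windows.** Compute a cylindrical algebraic decomposition of

$$\{(x,y)\in(-2,2)^{d-1}\times(-1,1):\ P=0,\ |\partial_yP|>n^{-\delta}\}.$$

Its cells of dimension $d-1$, called *sheets*, are graphs of functions $h_0$ over connected open sets $\Omega$. For a sheet, put $\tau(x)=\partial_yP(x,h_0(x))$. Let $\mathcal V$ be the space of polynomials of degree at most $D$ in $(x,h_0,1/\tau)$. Let $N$ be the number of such monomials, and put $\Lambda=N\log n$.

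One *run* is made for each sheet, each pair $\sigma\ne\sigma'$, each $m\le K$, and each $\lambda=2^ln^{-\delta}$ with $0\le l\le\log_2n$. Define

$$\widehat\kappa(x)=\frac{\partial_y^m(\widehat b_{\sigma'}-\widehat b_\sigma)(x,h_0(x))}{m!},\qquad \widehat Z(x)=(\widehat b_\sigma+\widehat b_{\sigma'})(x,h_0(x)),$$

$$\Phi(u)=u(1-u^2)^{m+1},\qquad \psi=(-1)^{m+1}\Phi^{(m+1)}/m!.$$

The run starts from $\Omega_0=\{x\in\Omega:\lambda<|\widehat\kappa(x)|\le2\lambda\}$ and $\widehat h_0=h_0$. At level $j=0,1,\dots$, put

$$\rho=2^{-j}n^{-4\delta},\qquad B=\Lambda\rho,\qquad g=\lambda B^m,\qquad M=\lceil\Lambda^4/g^2\rceil .$$

Set $R=\Omega_j$ and repeat the following *pass*, each time with a fresh batch of $n'\asymp n/\log^2n$ observations.

- Let $W=\{(x,y):x\in R,\ |y-\widehat h_j(x)|\le B\}$.
- If $\rho\le1/n$, or fewer than $M$ points of the batch fall in $W$, record $W$ and end the level with $\Omega_{j+1}=\Omega_j\setminus R$.
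- Otherwise take the first $M$ points $(x_l,y_l)$ in $W$, and fit $\widehat p\in\mathcal V$ by least squares to the responses
$$Y_l=\widehat h_j(x_l)+\frac{\widehat Z(x_l)B^{1-m}}{\widehat\kappa(x_l)}\,\psi\!\left(\frac{y_l-\widehat h_j(x_l)}{B}\right).\tag{1}$$
Remove from $R$ every $x$ such that
$$p(x)^2\le\frac{4N}{M}\sum_{l=1}^Mp(x_l)^2\quad\text{for all }p\in\mathcal V,\tag{2}$$
and put $\widehat h_{j+1}(x)=\widehat p(x)$ at those points.

The run ends after the first level with $\rho\le1/n$. It is abandoned if a level needs more than $\lceil5\log_2n\rceil$ passes. Different runs may share the same batches. Intersect each recorded window with $[-2,2]^d$ and take its closed $n^{-2}$-neighborhood. Call the resulting family $\mathcal U$.

**Step 3: continuation.** Put $r=n^{-2/k}$ and $L=\lceil\log n\rceil^k$. A *short arc* is a map $\gamma(s)=\sum_{j=0}^k\gamma_js^j$ into $\mathbb R^d$ with $|\gamma_j|\le r^j$ for $j\ge1$. For each $U\in\mathcal U$, use quantifier elimination to compute

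$$E(U)=\{\gamma(0):\ \gamma\text{ is a short arc, and }\gamma(I)\subseteq U\text{ for some interval }I\subseteq[0,1]\text{ of length }1/L\}.\tag{3}$$

**Step 4: fitting.** Return to the original coordinates. Compute a cylindrical algebraic decomposition $\widehat{\mathcal P}$ of $[0,1]^d$ adapted to all the sets $E(U)$ and to the unit boxes of all frames.

Generate a labeled sample as follows. With probability $1/(2K+1)$, take an unmodified observation and label it $1$. Otherwise take a uniform point of $[0,1]^d$ and label it $0$. Regress the labels on the piecewise polynomials of degree $D$ on $\widehat{\mathcal P}$, and clip the fit to $[0,1/3]$ to obtain $\widehat\eta$. Output $2K\widehat\eta/(1-\widehat\eta)$.

## III. Error Analysis

### A. Upper Bounds on the Risk

**Theorem 1** *For each $d\ge2$ there is a randomized estimator $\widehat f\ge0$, computed from the observations alone in $O(n)$ operations, with the following property. For every piecewise analytic density $f^*$ there is a constant $C$ such that*

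$$\mathbb E\|\widehat f-f^*\|_{L_2}^2\le C\,\frac{(\log n)^C}{n}\qquad\text{for all }n\ge3.$$

The analysis has one lemma for each step. Lemmas 1, 2 and 4 assume a correct template, and their conclusions hold with probability $1-O(n^{-2})$. A set has *complexity* at most $L$ if it is a Boolean combination of sign conditions on at most $L$ polynomials of degree at most $L$.

**Lemma 1** *On $[-3,3]^d$, the functions $P-a$ and $\widehat b_\sigma-b_\sigma$, together with their derivatives of order at most $K+1$, are bounded by $n^{-8\delta}$.*

**Lemma 2** *The family $\mathcal U$ has $\mathrm{plog}(n)$ members of complexity $\mathrm{plog}(n)$, with exponents independent of $k$. Suppose that $z\in\Gamma_{i\sigma\sigma'}$ and that $|\partial_ya(z)|$ and $|\kappa(z)|$ both exceed $2n^{-\delta}$. Then some $U\in\mathcal U$ contains the ball of radius $n^{-2}$ about $z$ and satisfies*

$$\int_U(b_{\sigma'}-b_\sigma)^2\le\frac{\mathrm{plog}(n)}{n}.\tag{4}$$

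**Lemma 3** *Let $U\subseteq[-5/2,5/2]^d$ have complexity at most $L$, let $r\le1/10$, and let $w\ge0$ be smooth on $[-3,3]^d$. Then the set in (3) satisfies*

$$\int_{E(U)}w\le CL^C\left(\int_Uw+r^{k+1}\right),$$

*where $C$ depends only on $d$, $k$ and $w$.*

**Lemma 4** *Each open cell $Q$ of $\widehat{\mathcal P}$ lies in the unit box of a frame, and for some piece of that frame,*

$$\int_Q(f^*-b_\sigma^*)^2\le\frac{\mathrm{plog}(n)}{n}.$$

**Proposition 1** *With a correct template, the procedure of Section II has squared $L_2$ risk at most $\mathrm{plog}(n)/n$.*

These statements are proved in Appendices II–IV. Theorem 1 is deduced from Proposition 1 in Section V.

**Remark 1** The factor $1/n$ is already required for a regular one-parameter family. A logarithmic loss occurs in the minimax risk for analytic functions with no edges [20]. No attempt is made here to optimize the power of the logarithm.

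**Remark 2** As in Example 1 of [1], the bound concerns each fixed density. Here the exponent of the logarithm also depends on the density. No uniform bound is claimed. Such a bound would have to cover ridges that are thin along their whole length, a problem related to filament detection [21].

**Corollary 1** *If in addition $f^*\ge C_\ell>0$ on $[0,1]^d$, then $\mathbb E\,H^2(f^*,\widehat f/\!\int\widehat f)\le \mathrm{plog}(n)/n$, where $H$ is the Hellinger distance.*

When $\int\widehat f=0$, the normalized estimate is taken to be uniform. The corollary follows because $\|\widehat f^{1/2}-f^{*1/2}\|_{L_2}^2\le\|\widehat f-f^*\|_{L_2}^2/C_\ell$, and normalizing a vector at most doubles its distance from a unit vector.

### B. Poisson Intensities

Suppose that a Poisson process has intensity $T\lambda^*$, where $\lambda^*=If^*$, the constant $I>0$ is unknown, and $f^*$ is a piecewise analytic density. If $n$ events are observed, put $\widehat\lambda=(n/T)\widehat f$.

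**Corollary 2** *For $T\ge3$, $\ \mathbb E\|\widehat\lambda-\lambda^*\|^2_{L_2}\le C(\log T)^C/T$.*

Given their number, the events are independent with density $f^*$. The corollary therefore follows by taking expectations in

$$\|\widehat\lambda-\lambda^*\|_{L_2}^2\le2(n/T)^2\|\widehat f-f^*\|_{L_2}^2+2(n/T-I)^2\|f^*\|_{L_2}^2 .$$

## IV. Ridges and Algebraic Singularities

Definition 1 requires each piece to continue analytically across its edge. This excludes the square-root edge $\sqrt{\max(A,0)}$, which arises when a solid body is seen in projection. It also excludes $A_1^2/(A_1^2+A_2^2)$, a smooth ridge that can narrow to a point. The next class contains both.

**Definition 2** *A bounded density has* algebraic singularities *if near every point it has the form $F(A_1,\dots,A_s)$, where the $A_i$ are analytic and $F:\mathbb R^s\to\mathbb R$ is semialgebraic, possibly discontinuous.*

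**Theorem 2** *The estimator in Theorem 1 can be chosen so that, for every $f^*$ with algebraic singularities and every $\epsilon>0$,*

$$\mathbb E\|\widehat f-f^*\|_{L_2}^2\le C(f^*,\epsilon)\,n^{-1+\epsilon}.$$

The proof uses a second procedure. On each small cube, it repeatedly samples models from an $L_2$ ball around the current fit, keeps the best one, and shrinks the ball. This resembles nested sampling [17]. The analysis uses power laws for the volumes of such balls, as in singular learning theory [18].

**Proposition 2** *For every $f^*$ with algebraic singularities and every $\epsilon>0$, there is a finite template with which the procedure of Appendix V uses $O(n)$ operations and has squared $L_2$ risk $O(n^{-1+\epsilon})$. Its output can be evaluated at a point in $\mathrm{plog}(n)$ operations.*

Proposition 2 is proved in Appendix V.

## V. Algorithm and Computational Complexity

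### A. Cost for a Fixed Template

The convex problems in Step 1 have $\mathrm{plog}(n)$ variables ranging over a box and involve $O(\sqrt n)$ grid points. The ellipsoid method solves them in $\sqrt n\,\mathrm{plog}(n)$ operations.

Condition (2) consists of linear equations and one quadratic inequality in the vector of monomials. Every set constructed in Section II is therefore described using $\mathrm{plog}(n)$ polynomials of degree $\mathrm{plog}(n)$ in a bounded number of variables. By fact (A) of Appendix I, all the geometric computations cost $\mathrm{plog}(n)$ operations, and $\widehat{\mathcal P}$ has $\mathrm{plog}(n)$ cells. Point location and least squares cost $n\,\mathrm{plog}(n)$ operations in total. The output can be evaluated at a point in $\mathrm{plog}(n)$ operations.

### B. Selecting a Template

Take $v$ fresh observations $z_l$ and $v$ uniform points $u_l$ of $[-1,2]^d$. For a cube $Q\subseteq[-1,2]^d$, put

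$$\widehat R_Q(g)=\frac1v\sum_{l=1}^v\left[3^d(g^21_Q)(u_l)-2(g1_Q)(z_l)\right].$$

Suppose that $0\le g,f^*\le J$, and write $\mathcal E(g)=\int_Q(g-f^*)^2$. The summands of $\widehat R_Q(g)-\widehat R_Q(f^*)$ have mean $\mathcal E(g)$, variance $O(J^2\mathcal E(g))$ and size $O(J^2)$. By Bernstein's inequality, with probability at least $1-n^{-4}$,

$$\left|\widehat R_Q(g)-\widehat R_Q(f^*)-\mathcal E(g)\right|\le\tfrac12\mathcal E(g)+\frac{CJ^2\log n}{v}.\tag{5}$$

**Proof of Theorems 1 and 2** Templates of both kinds are finite strings. Enumerate the strings so that each occurs infinitely often. For $j\le J=\lfloor\log\log n\rfloor$, run the $j$th on $n_j=\lfloor n/(\log n)^{2j+2}\rfloor$ fresh observations. Allow $n_j(\log n)^j$ operations for the run and $(\log n)^j$ for each evaluation of its output. Return zero if the string is invalid or a limit is exceeded. Clip the output to $[0,j]$, restrict it to $Q=[0,1]^d$, and call it $g_j$.

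Start with the incumbent $g=0$. At stage $j$, compute $\widehat R_Q$ with $v=n_j$, and replace $g$ by $g_j$ if

$$\widehat R_Q(g_j)\le\widehat R_Q(g)-2t_j,\qquad t_j=\log^2n/n_j .$$

The last incumbent is $\widehat f$. The total cost is $O(\sum_jn_j(\log n)^j)=O(n)$.

With probability $1-O(n^{-3})$, inequality (5) holds in every comparison, with last term at most $t_j$. On this event, a replacement implies $\mathcal E(g_j)\le3\mathcal E(g)$, and no replacement implies $\mathcal E(g)\le3\mathcal E(g_j)+8t_j$. Hence, for every $j\le J$,

$$\mathcal E(\widehat f)\le3^J\left(3\mathcal E(g_j)+8t_j\right),\qquad 3^J\le\log^2n .$$

The complementary event contributes $O(J^2n^{-3})$ to the risk. Now fix an index $j$, independent of $n$, that carries a correct template and is so large that $f^*\le j$ and the time limits are never reached. Then $n_j\ge n/\mathrm{plog}(n)$, and Propositions 1 and 2 give the two theorems. ■

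## VI. Conclusions and Open Questions

Speed, unlimited smoothness and singular edges are compatible in every fixed dimension. For a piecewise analytic density, the parts of an edge that are too thin to find directly can be recovered from its regular parts at a polylogarithmic cost.

The results are asymptotic. The constants arising from template enumeration and quantifier elimination are very large, and linear time is obtained by moving logarithmic factors from the cost into the risk. The procedures are not proposed for practical use. This paper does not determine the best power of the logarithm, or whether Theorem 2 extends to all bounded subanalytic densities.

## Appendix I. Background Results

**(A) Semialgebraic sets** [22], [23]. Fix the number of variables. Quantifier elimination for a set of complexity $L$ costs $L^{O(1)}$ operations. So does a cylindrical algebraic decomposition adapted to $L$ such sets, which has $L^{O(1)}$ connected cells of complexity $L^{O(1)}$.

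A family of nonempty sets, described with complexity $L$, has a choice function of complexity $L^{O(1)}$ that is $C^1$ off a null set. A set of complexity $L$ has at most $L^{O(1)}$ isolated points. Within a fixed box, passing to its $\rho$-neighborhood adds at most $L^{O(1)}\rho$ to its volume.

**(B) Subanalytic sets** [24]–[26]. "Subanalytic" means globally subanalytic. This class is closed under first-order definitions, and the members of a subanalytic family have a bounded number of connected components.

1. *Uniformization.* A compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map.
2. *Łojasiewicz inequality.* If a continuous subanalytic function $g$ on a compact set vanishes only within a closed subanalytic set $Z$, then $|g|\ge c\min(1,\mathrm{dist}(\cdot,Z))^C$.
3. *Porosity.* If $Z\subset\mathbb R^q$ is subanalytic and $\dim Z<q$, then every ball of radius $\rho$ contains a point at distance at least $c\rho$ from $Z$. This follows from the bound $Ct\rho^{q-1}$ on the volume of the $t$-neighborhood of $Z$ within the ball.
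4. A positive subanalytic function of $t>0$ is asymptotic to $ct^v$ as $t\to0$, for some rational $v$. A subanalytic function is continuous off a relatively closed subanalytic subset of smaller dimension than its domain.

**(C) Propagation of smallness.** Let $V$ be a connected complex manifold. Let $T$ be a relatively compact subset that, in some local coordinates, contains an open subset of the real space. Consider a family of holomorphic functions that is uniformly bounded on compact sets. For each compact $V'\subset V$, every member satisfies $\sup_{V'}|g|\le C(\sup_T|g|)^c$. This is the two-constants theorem, applied in one coordinate at a time and then along a finite chain of polydiscs.

**(D) Least squares** [27, Theorem 11.3]. Suppose that the labels lie in $[0,1]$. Consider least squares over a linear space of dimension $q$, clipped to a subinterval of $[0,1]$ containing the range of the regression function. Its expected squared error, in $L_2$ of the design distribution, is at most $Cq\log n/n$ plus eight times the squared approximation error of the space.

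## Appendix II. Proof of the Crude Estimates

**Proof of Lemma 1** By Bernstein's inequality, with probability $1-O(n^{-2})$ every histogram value is within $n^{-1/(2d+2)}$ of the average of $f$ over its bin. Admissible polynomials and their gradients are uniformly bounded on compact subsets of the polydisc. The degree $D$ Taylor polynomials of $b_\sigma$ and of the coefficients of $a_i$ are admissible. On compact subsets, their errors are smaller than any power of $1/n$.

It follows that $|\widehat b_\sigma-b_\sigma|\le Cn^{-c}$ on the grid in its box, and hence throughout that box. By (C), a bound of the same form holds on every compact subset of the polydisc.

In the box for $a_i$ we have $|b_{\sigma'}-b_\sigma|\ge c|y-h(x)|^m$. After decreasing $c$, every label at distance more than $n^{-c}$ from the graph is therefore correct. Thus $|\widetilde h-h|\le Cn^{-c}$ on the grid. Comparison with the truncation of $a_i$ gives $|P_i(x,h(x))|\le Cn^{-c}$, first on the grid and then on the whole base of the box.

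Fix a small closed complex ball in the base that avoids $\{\Delta=0\}$. Applying (C) on $V_i$ shows that $|P_i|\le Cn^{-c}$ at *all* roots of $a_i$ over this ball. The polynomial $P_i-a_i$ has degree less than $\deg a_i$ in $y$. Lagrange interpolation at those roots therefore bounds its coefficients by $Cn^{-c}$ on the ball. Another application of (C) extends the bound to the polydisc of radius $4$. Cauchy's estimates now give the lemma whenever $8\delta$ is less than the final value of $c$. ■

## Appendix III. Proof of the Window Lemma

**Proof of Lemma 2** There are $\mathrm{plog}(n)$ runs and $O(\log^2n)$ passes in each. Every window is defined by the conditions (2) from its run, so the size and complexity bounds follow from (A). For the remaining claim, condition on the conclusion of Lemma 1.

*The linear model.* Fix a sheet. For $x\in\Omega$ and $|y-h_0(x)|\le n^{-2\delta}$,

$$|1-\partial_ya(x,y)/\tau(x)|\le Cn^{-\delta},\qquad |a(x,h_0(x))|\le n^{-8\delta}.\tag{6}$$

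Hence $a(x,\cdot)$ has exactly one root $h(x)$ in this interval, and $|h-h_0|\le2n^{-7\delta}$. Since $\Omega$ is connected, the factor $a_i$ vanishing on the graph of $h$ does not vary with $x$. Neither do the pieces $b_\sigma$ below the graph and $b_{\sigma'}$ above it.

Let $\bar a$ be a truncation of $a$, of degree $O(\log n)$ in $x$, with error at most $n^{-4}$. Starting from $y=h_0$, iterate $y\mapsto y-\bar a(x,y)/\tau(x)$. By (6), each iteration multiplies the distance to $h$ by at most $Cn^{-\delta}$ and adds at most $n^{-3}$. After a bounded number of iterations, the result is a polynomial of degree $O(\log n)$ in $(x,h_0,1/\tau)$ that is within $n^{-2}$ of $h$. Thus there is $p^*\in\mathcal V$ with

$$|p^*-h|\le n^{-2}\quad\text{on }\Omega.\tag{7}$$

Suppose that $\sigma\ne\sigma'$. Consider a run that uses this pair and $m=m(i,\sigma,\sigma')$, and has $\Omega_0\neq\emptyset$. In such a run $g\le C$, so $M\ge c\Lambda^4$. We show by induction that

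$$|\widehat h_j-h|\le\rho=2^{-j}n^{-4\delta}\quad\text{on }\Omega_j.\tag{8}$$

This holds for $j=0$.

*The responses.* Assume (8). Write $t=(y-\widehat h_j(x))/B$ and $u=(h(x)-\widehat h_j(x))/B$, so that $|u|\le1/\Lambda$. The $y$-derivatives of $b_{\sigma'}-b_\sigma$ of order less than $m$ vanish on the graph of $h$. Hence, on the window,

$$f(x,y)=q_x(t)+\kappa B^m(t-u)^m1_{\{t>u\}}+O(B^{m+1}),$$

where $q_x$ is a polynomial of degree at most $m$ and $\kappa=\kappa(x,h(x))$.

The function $\Phi$ vanishes to order $m+1$ at $\pm1$. Integration by parts therefore gives

$$\int_{-1}^1\psi q_x=0,\qquad \int_u^1\psi(t)(t-u)^m\,dt=\Phi(u)=u+O(|u|^3).$$

Given $x$, the variable $t$ has density $f/Z$, where $Z=\int_{-1}^1f\,dt\ge c$. Moreover $Z=\widehat Z+O(1/\Lambda)$ and $\kappa/\widehat\kappa=1+O(n^{-6\delta})$. Substituting in (1),

$$\mathbb E[Y\mid x]=\widehat h_j(x)+Bu\,(1+O(1/\Lambda))+O(B^2/\lambda)=h(x)+O(\rho/\Lambda).$$

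The last step uses $B^2/\lambda\le\Lambda^2n^{-3\delta}\rho$. We also have $|Y-\widehat h_j(x)|\le CB/g$.

*Accuracy of a pass.* Condition on the past and on the batch having at least $M$ points in $W$. The first $M$ of them are independent, with the law of an observation conditioned on $W$. Condition also on their base points $x_l$.

By (7), $Y_l-p^*(x_l)$ is the sum of a bias $O(\rho/\Lambda)$ and an independent centered error of size $O(B/g)$. Least squares projects this vector onto a space of dimension at most $N$. Apply Hoeffding's inequality to each vector in an orthonormal basis of that space. With probability at least $1-n^{-3}$,

$$\frac1M\sum_l(\widehat p-p^*)(x_l)^2\le C\frac{\rho^2}{\Lambda^2}+C\frac{NB^2\log n}{g^2M}\le C\,\frac{N\rho^2\log n}{\Lambda^2}.$$

At every $x$ satisfying (2), it follows that $(\widehat p-p^*)(x)^2\le C\rho^2/\log n$. Together with (7), this proves (8) at the next level.

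*Termination of a level.* Add an independent base point $x_{M+1}$ from the same conditional law. The $M+1$ leverages

$$\ell_l=\sup_{p\in\mathcal V}\ \frac{p(x_l)^2}{\sum_{l'\le M+1}p(x_{l'})^2}$$

are exchangeable and sum to at most $N$. With probability at least $1/2$, we therefore have $\ell_{M+1}\le2N/M\le1/2$, and then $x_{M+1}$ satisfies (2). Thus each pass at least halves the expected probability content of $W$. The chance that the last permitted pass is reached and finds any point in $W$ is $O(n^{-4})$.

*The recorded windows.* If $W$ has probability content above $2M/n'$, the chance that it receives fewer than $M$ points is at most $e^{-M/4}$. Outside these rare events, a window recorded for lack of points has volume at most $CM/n'$, because $f$ is bounded below. On that window $|b_{\sigma'}-b_\sigma|\le Cg$, so

$$\int_W(b_{\sigma'}-b_\sigma)^2\le Cg^2M/n'\le C\Lambda^4/n'.$$

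A window recorded because $\rho\le1/n$ has volume $O(\Lambda/n)$. By (A), thickening adds only $\mathrm{plog}(n)/n^2$. This proves (4) for the members of $\mathcal U$ from this run. A union bound over all such runs and their passes gives total failure probability $O(n^{-2})$.

*Covering.* Every $x\in\Omega_0$ lies in the base of a recorded window, and by (8) that window contains $(x,h(x))$.

Let $z=(x,y)$ be as in the lemma. By Lemma 1, $P(x,\cdot)$ has a root within $n^{-7\delta}$ of $y$ at which $|\partial_yP|>n^{-\delta}$. Unless $x$ belongs to a set of smaller dimension, this root lies on a sheet. For that sheet $h(x)=y$ and $|\widehat\kappa(x)|>n^{-\delta}$, so one of the runs just analyzed covers $z$.

The points $z$ in question form an open subset of the interface, and finitely many windows cover a dense part of it. Their closures cover all of it. The closed $n^{-2}$-neighborhoods then contain the required balls. ■

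## Appendix IV. Proof of the Continuation Lemmas and the Risk Bound

**Proof of Lemma 3** By (A), we can choose for each $z\in E(U)$ an arc $\gamma_z$ and an interval $I_z$ as in (3), through a function of complexity $CL^C$ that is $C^1$ off a null set. Put

$$F_s(z)=\gamma_z(s),\qquad J(z,s)=\det D_zF_s(z).$$

For fixed $z$, the Jacobian $J(z,\cdot)$ is a polynomial of degree at most $kd$. Since $F_0$ is the identity, $J(z,0)=1$.

Let $T(z,\cdot)$ be the degree $k$ Taylor polynomial of $s\mapsto w(\gamma_z(s))$ at zero. A short arc is a polynomial in $rs$ with bounded coefficients, so the remainder on $[0,1]$ is at most $Cr^{k+1}$.

Every polynomial $p$ of degree at most $q$ satisfies $|p(0)|\le C_qL^{q+1}\int_I|p|$ for each interval $I\subseteq[0,1]$ of length $1/L$. This follows by rescaling $I$ and using the equivalence of norms on polynomials. Applying it to $p=T(z,\cdot)J(z,\cdot)$ gives

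$$w(z)\le CL^C\int_{I_z}\left(w(F_s(z))+r^{k+1}\right)|J(z,s)|\,ds.$$

Integrate over $z\in E(U)$ and exchange the integrals. For fixed $s$, the map $F_s$ sends $\{z:s\in I_z\}$ into $U$. Preimages at which $J\neq0$ are isolated, so by (A) each point has at most $CL^C$ of them. The change of variables formula bounds the inner integral by $CL^C\int_U(w+r^{k+1})$. ■

**Proof of Lemma 4** Fix a nonempty interface $\Gamma=\Gamma_{i\sigma\sigma'}$ and put $w=(b_{\sigma'}-b_\sigma)^2$. We first show that

$$\text{every point of }\Gamma\text{ lies in a set }E(U)\text{ with }\int_{E(U)}w\le\frac{\mathrm{plog}(n)}{n}.\tag{9}$$

The set $\Gamma$ is a subanalytic manifold of dimension $d-1$, and $\overline\Gamma\setminus\Gamma$ is compact and of smaller dimension. By (B1), there are finitely many analytic maps $\phi:[-2,2]^{d-1}\to\overline\Gamma$ whose images of $[-1,1]^{d-1}$ cover $\overline\Gamma$. We may discard the maps of generic rank less than $d-1$, since the union of the remaining images is closed and dense. For each remaining map, $Z=\phi^{-1}(\overline\Gamma\setminus\Gamma)$ has dimension less than $d-1$.

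Let $z=\phi(t)$ with $t\in[-1,1]^{d-1}$. Let $r'=c_0r$, where $c_0$ is a small constant. By (B3), there is a point $t'$ within $r'$ of $t$ and at distance at least $cr'$ from $Z$. Consider the curve

$$\zeta(s)=\phi(t+s(t'-t)),\qquad 0\le s\le1.$$

If $c_0$ is small enough, its $j$th Taylor coefficient has size at most $r^j$ for every $j\ge1$. Its degree $k$ Taylor polynomial $\gamma$ is therefore a short arc, with $\gamma(0)=z$ and $|\gamma-\zeta|\le2r^{k+1}\le n^{-2}$.

On an interval $I_0=[1-c/2,1]$, the parameter $t+s(t'-t)$ stays at distance at least $cr'/2$ from $Z$. By (B2), the points $\zeta(s)$ with $s\in I_0$ belong to $\Gamma$ and satisfy

$$\min(|\kappa|,|\partial_ya|)\ge cr^C=cn^{-2C/k}.$$

The constants here do not depend on $k$, so the right side exceeds $2n^{-\delta}$ when $k$ is large.

By Lemma 2, $\gamma(I_0)$ is covered by members of $\mathcal U$ satisfying (4). Their preimages under $\gamma$ consist of $\mathrm{plog}(n)$ intervals in all, with an exponent independent of $k$. For large $k$, one of these intervals meets $I_0$ in length greater than $1/L$. Thus $z\in E(U)$ for a set $U$ satisfying (4), and Lemma 3 gives (9).

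Now let $Q$ be an open cell of $\widehat{\mathcal P}$. It meets the unit box of some frame and hence lies in it. Form a graph whose vertices are the pieces occurring in $Q$. Join $\sigma$ and $\sigma'$ when $Q$ meets an interface between them. Since $\dim S\le d-2$, the set $Q\setminus S$ is connected, and within it the piece changes only across interfaces. The graph is therefore connected.

If $\sigma$ and $\sigma'$ are joined, then $Q$ meets a set $E(U)$ as in (9). The partition is adapted to that set, so $Q\subseteq E(U)$ and $\int_Q(b_{\sigma'}-b_\sigma)^2\le\mathrm{plog}(n)/n$. The number of pieces is fixed, and the triangle inequality completes the proof. ■

**Proof of Proposition 1** In Step 4, the regression function is $f^*/(2K+f^*)\in[0,1/3]$, and the design density lies between $2/3$ and $3/2$. The function $b_\sigma^*/(2K+b_\sigma^*)$ is bounded and holomorphic on the polydisc. Its degree $D$ Taylor polynomial therefore has error at most $1/n$ on the unit box.

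The map $t\mapsto t/(2K+t)$ is Lipschitz on $[-K,K]$. By Lemma 4, the space used in Step 4 consequently has squared approximation error at most $\mathrm{plog}(n)/n$. Its dimension is $\mathrm{plog}(n)$. Apply (D) conditionally on $\widehat{\mathcal P}$, and note that $t\mapsto2Kt/(1-t)$ is Lipschitz on $[0,1/3]$. The output is bounded by $K$, so the failure event in Lemma 4 adds only $O(n^{-2})$. ■

## Appendix V. Proof of the Rate for Algebraic Singularities

**Proof of Proposition 2** Let $\epsilon>0$ be small and rational. We construct an estimator with cost $n^{1+2\epsilon}\mathrm{plog}(n)$ and risk $O(n^{-1+2\epsilon})$. Running it on $n^{1-3\epsilon}$ observations gives cost $O(n)$ and risk $O(n^{-1+5\epsilon})$, which suffices. Notation is local to this appendix.

*A substitute for volume.* For a bounded $X\subset\mathbb R$, let $\nu(X)$ be the supremum of the lengths of the intervals in $X$. In higher dimensions, put $\nu(X)=\sup_\ell\ell\,\nu(X^\ell)$, where $X^\ell$ is the set of base points whose vertical fiber contains an interval of length $\ell$. In a semialgebraic or subanalytic family, $\nu$ is a function of the same kind. For a uniformly bounded family and any $0<\xi<1$,

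$$\nu(X)\le|X|\le C_\xi\,\nu(X)^{1-\xi}.\tag{10}$$

The first inequality follows from Fubini's theorem. For the second, each fiber has boundedly many components, so induction gives

$$|X|\le C\sum_\ell\ell\,|X^\ell|\le C_\xi\,\nu(X)^{1-\xi}\sum_\ell\ell^{\xi},$$

where $\ell$ runs over dyadic numbers below a constant. For a bounded nonnegative function, $\nu$ will denote its value on the region under the graph.

*Sampling.* Let $X\subseteq[0,1]^N$ belong to a fixed semialgebraic family. Choose a dyadic $\ell\in[n^{-C'},1]$ uniformly. Sample recursively from the base points whose fiber has total length in $(\ell,2\ell]$, and then sample uniformly from the fiber. Return an arbitrary point if the set being sampled is null. By induction, the resulting density is at least $1/(\mathrm{plog}(n)|X|)$ on $X$, outside a set of volume $n^{-C'}\mathrm{plog}(n)$. The constant $C'$ may be taken as large as needed.

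*Local models.* Write $f^*=F\circ A$ on a connected neighborhood $O$. By including constants among the components of $A$, we may suppose that $F$ is defined over the real algebraic numbers. Clip it to $[0,K]$, where $K\ge\sup f^*$ is an integer.

Let $V$ be the smallest algebraic set over that field containing $A(O)$. The discontinuities of $F|_V$ lie in a proper algebraic subset defined over the same field. Its preimage under $A$ is a proper analytic subset of $O$, and so is null. Compose $F$ with a semialgebraic nearest-point map onto $V$. The new $F$ is continuous at $A(z)$ for almost every $z$. On each compact box in $O$, dominated convergence, (10) and (B4) then give

$$\int\sup_{|u-A(z)|\le t}|F(u)-f^*(z)|^2\,dz\le Ct^c.\tag{11}$$

An extra coordinate that selects among finitely many functions allows one $F$ to serve for a finite cover of $[0,1]^d$.

For an integer $k\ge2d/\epsilon$, let $g_\theta=F\circ p_\theta$. Here $\theta\in[0,1]^N$ affinely parametrizes the polynomial maps of degree at most $k^2$ with coefficients in $[-k^{k^2},k^{k^2}]$. Let $Q(z,r)$ be the cube with center $z$ and half-side $r$, and put

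$$\Theta(z,r,s)=\Big\{\theta:\int_{Q(z,r)}(g_\theta-f^*)^2\le r^s\Big\}.$$

For large $k$, the Taylor polynomials of $A$ lie well inside the parameter cube. Perturb their parameters by at most $r^{k^2}$ and use (11). For all $z\in[0,1]^d$ and all small $r$, this gives

$$|\Theta(z,r,3k)|\ge r^{k^2N}.\tag{12}$$

*An exponent at which the volume does not jump.* We claim that there are a rational $\beta>0$ and a positive subanalytic function $r_k(z)$ with the following property. For each $z\in[0,1]^d$ there are $s\in[k,2k]\cap\beta\mathbb Z$ and $v\in[0,k^2N]$ such that

$$r^{v+\epsilon}\le|\Theta(z,r,s+\beta)|\le|\Theta(z,r,s-\beta)|\le r^{v-\epsilon}\quad\text{for all }r\le r_k(z).\tag{13}$$

Define $\widetilde\Theta$ in the same way as $\Theta$, with $\nu$ in place of the integral, and let $W(z,r,s)=\nu(\widetilde\Theta(z,r,s))$. For rational $s$, the function $W$ is subanalytic in $(z,r)$. By (10), for small $r$ and uniformly in $z$,

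$$\Theta(z,r,s)\subseteq\widetilde\Theta(z,r,s)\subseteq\Theta(z,r,s-\beta).\tag{14}$$

By (B4), (10) and (12), the limit $v_z(s)=\lim_{r\to0}\log W/\log r$ exists for rational $s\le3k$. It is nondecreasing in $s$ and lies in $[0,k^2N]$. If $\beta$ is small in terms of $k$, $N$ and $\epsilon$, the pigeonhole principle gives $s\in[k,2k]\cap\beta\mathbb Z$ with $v_z(s+2\beta)-v_z(s-\beta)\le\epsilon/4$.

Round $v_z(s-\beta)$ down to a multiple $v$ of $\epsilon/4$. For all small $r$,

$$W(z,r,s+2\beta)\ge r^{v+\epsilon},\qquad W(z,r,s-\beta)\le r^{v-\epsilon/2}.$$

There are finitely many pairs $(s,v)$. The largest threshold in $(0,1]$ below which one pair satisfies these inequalities is therefore a positive subanalytic function of $z$. Multiplying it by a small constant and applying (10) and (14) proves (13).

*A local run.* Fix $k$, a value $s\in[k,2k]\cap\beta\mathbb Z$, and a center $z'$ on a grid of mesh $n^{-2/k}$. Define radii by

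$$\rho_I=n^{-(1-\epsilon)/s},\qquad \rho_{i+1}=\rho_i^{1+\beta/(4k)}.$$

The constant $I$ is chosen so that $\rho_0^{k^2N}\ge n^{-\epsilon/2}$. Note that $\rho_0$ is a fixed negative power of $n$.

At stage $i=0,\dots,I-1$, draw $\lceil n^\epsilon\rceil$ parameters from $X_i$. Here $X_0=[0,1]^N$, and for $i\ge1$,

$$X_i=\left\{\theta:\nu\big((g_\theta-g_{\theta_i})^21_{Q(z',\rho_i)}\big)\le4\rho_i^s\right\}.$$

These sets belong to a fixed semialgebraic family. Let $\theta_{i+1}$ minimize $\widehat R_{Q(z',\rho_{i+1})}(g_\theta)$ among the draws, using a fresh batch of size proportional to $n$.

Call $z$ *$k$-good* if $r_k(z)\ge2\rho_0$ for every choice of $s$. For such a point, take the nearest grid center $z'$ and the value $s$ from (13). We show by induction that $\theta_i\in\Theta(z',\rho_i,s)$ for $i\ge1$.

Put $G_i=\Theta(z,2\rho_i,s+\beta)$. By (12), $|G_0|\ge n^{-\epsilon/2}$. For $i\ge1$, the induction hypothesis, the triangle inequality and (10) give

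$$G_i\subseteq X_i\subseteq\Theta(z,\rho_i/2,s-\beta).$$

By (13), $|G_i|/|X_i|\ge c\rho_i^{2\epsilon}\ge cn^{-\epsilon/2}$. By (12), the exceptional set in the sampler is negligible compared with $G_i$. Some draw therefore lands in $G_i$, except with probability $O(n^{-3})$. By (5), the selected model has squared error on $Q(z',\rho_{i+1})$ at most

$$3(2\rho_i)^{s+\beta}+\frac{C\log n}{n}\le\rho_{i+1}^s.$$

This completes the induction. In particular, the final model has squared error at most $n^{-1+\epsilon}$ on $Q(z,n^{-1/k})$.

*Covering the cube.* Let $S_0=[0,1]^d$ and choose $k_0$ large. Given a nonempty compact subanalytic set $S_j$ and an integer $k_j$, use (B4) to choose a compact subanalytic $S_{j+1}\subset S_j$ of smaller dimension, off which $r_{k_j}|_{S_j}$ is continuous.

The infimum of $r_{k_j}$ over the points of $S_j$ at distance at least $t$ from $S_{j+1}$ is positive. By (B4), it is at least $ct^C$. Hence there is $e_j>0$ such that every point of $S_j$ at distance at least $n^{-e_j}$ from $S_{j+1}$ is $k_j$-good. Choose $k_{j+1}\ge k_j$ with $1/k_{j+1}<e_j$. The construction reaches the empty set after at most $d+1$ steps.

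Starting from any point of the cube, move to a nearest point of the next set until reaching a point of some $S_j$ that is $k_j$-good. The total displacement is at most $\sum_{i<j}n^{-e_i}=o(n^{-1/k_j})$.

*The estimator.* The template consists of $F$, $K$, $\epsilon$ and the $k_j$. Perform all the local runs for these values. There are $O(n^\epsilon)$ runs, each costing $n^{1+\epsilon}\mathrm{plog}(n)$ operations.

Partition $[0,1]^d$ into $O(n^\epsilon)$ cubes of side at most $n^{-\epsilon/d}$. Each of them lies in $Q(z,n^{-1/k_j})$ for some $k_j$-good point $z$. On each cube $Q$, select among the outputs of all the runs by minimizing $\widehat R_Q$ on a fresh batch. By (5), with probability $1-O(n^{-2})$ every cube has squared error $O(n^{-1+\epsilon})$. The estimate is bounded by $K$, so its risk is $O(n^{-1+2\epsilon})$. Evaluating it requires locating one cube and evaluating one model. ■
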